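# Designing for Active Set Learning: The Price of Few Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set learning accelerates a parametric program when a few active sets carry most of the probability mass. Misra, Roald and Ng (2018) observe this property in power grid benchmarks and suggest that it is typical of engineered systems. We ask whether good engineering produces it, and what it costs to build a system that has it. Our main result holds for every linear program with $N$ independent normal demands of comparable variance, penalized imbalances and $O(N)$ inequalities. For any $K=e^{o(N)}$, the best ensemble of $K$ affine policies costs as much as one affine policy with a safety margin of $\sqrt{2\log(N/\log 2K)}$ standard deviations, up to the imbalance cost of a vanishing fraction of a standard deviation. We deduce that a power network with few active sets must pay for such a margin, whatever its topology. If generators and lines are sized to minimize expected cost, every active set has exponentially small mass, however small the noise.

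## 1 Introduction

Many systems are operated by repeatedly solving one optimization problem as its parameters fluctuate. Misra et al. (2018) propose to learn which sets of constraints are active at the optimum, and then to evaluate one candidate solution for each learned set. Their algorithm *DiscoverMass* is practical for *low-complexity systems*, in which a small collection of active sets has mass close to one. Most of their optimal power flow (OPF) benchmarks are of this kind, including the largest. Their explanation is that systems built by people tend to have few modes of operation.

This explanation concerns how the limits in the constraints were chosen. Two forces act on that choice:

1. Capacity is expensive, so a planner avoids building capacity that is never fully used.
2. A limit that is reached occasionally creates additional active sets.

We therefore treat the limits as design variables. Is an optimally designed system low-complexity? If not, how much more must be spent to make $K$ active sets sufficient?

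Earlier work takes the limits as given, or does not count active sets. Murty (1980) constructs parametric linear programs with exponentially many optimal bases, but these are adversarial instances. Ng et al. (2018) introduce ensembles of affine basis policies and examine the effect of ensemble size experimentally. Dobson et al. (2007) argue from blackout data and simulations that economic pressure drives grids toward critical loading.

A neighboring literature studies decision rules. The best single affine policy over an ellipsoid solves a second-order cone program (Ben-Tal et al. 2004), as in chance-constrained OPF (Bienstock et al. 2014). Subramanyam et al. (2020) optimize over $K$ affine pieces. Kurtz (2024) and Qi and Yang (2026) give numbers of policies that suffice for exactness in robust models. The closest lower bounds we know are those of Bertsimas and Goyal (2012) for one affine policy, and of El Housni and Goyal (2018) for polynomially many static policies. Both concern specially constructed worst-case instances. To our knowledge, the value of $K$ affine pieces has not previously been determined instance by instance.

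We make three contributions.

(i) We determine the cost of the best ensemble of $K$ affine policies throughout the subexponential range of $K$. Up to a lower-order term, it is the value of one second-order cone program (Theorems 1 and 2).

(ii) We bound the cost of low complexity on every power network. The lower bound has the best possible constant (Theorem 3 and Section 5).

(iii) We show that optimally sized networks have exponentially many relevant active sets, so that *DiscoverMass* needs exponentially many samples on them (Theorem 4).

The exact characterization in (i) allows arbitrary affine policies. When the policies must come from *optimal* active sets, the lower bound still holds. We match it only up to a constant factor, for $\log K\le N^{1-\varepsilon}$ and noise proportional to load.

Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. Section 5 works out an example, and Section 6 concludes.

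## 2 Active Sets, Ensembles and Designs

We consider the parametric program

$$
\begin{aligned}
V(\omega)=\min_{z=(x,s^+,s^-)}\quad & \operatorname{cost}(z)=c^\top x+\Lambda\sum_{i=1}^n (s_i^++s_i^-)\\
\text{s.t.}\quad & Bx+s^+-s^-=d+\sigma\circ\omega,\\
& x\in X,\qquad s^+,s^-\ge 0 .
\end{aligned}\tag{1}
$$

Here $X$ is a nonempty polytope, $B$ is any matrix, $\sigma\ge0$ is a nonzero vector, and $\circ$ is the entrywise product. The variables $s^\pm$ are shortfalls and surpluses, penalized at rate $\Lambda>0$. We write $Z(\omega)$ for the feasible set and $m$ for the number of inequalities in (1). Unless stated otherwise, $\omega$ is standard normal in $\mathbb R^n$.

Throughout, $|\cdot|$ is the Euclidean norm and $\Psi(t)$ is the probability that a standard normal variable exceeds $t$. We put

$$
S=\sum_i\sigma_i,\qquad N=\frac{S^2}{|\sigma|^2}.
$$

Thus $N$ is the effective number of uncertain demands. It equals $n$ when the $\sigma_i$ are equal, and it is unchanged when the noise is rescaled.

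### 2.1 From active sets to affine policies

Fix any measurable rule that selects an optimal vertex of (1), and let $\mathcal A^*(\omega)$ be the set of inequalities binding there. We use the terminology of Misra et al. (2018).

**Definition 1.** The *mass* of an active set is $\pi(\mathcal A)=\mathbb P(\mathcal A^*(\omega)=\mathcal A)$. The system is *low-complexity with parameters $(\alpha,K)$* if some collection of at most $K$ active sets has total mass at least $1-\alpha$.

An *affine policy* is an affine map $\omega\mapsto z(\omega)$. At a vertex, the equalities and binding inequalities form a system of full column rank whose right-hand side is affine in $\omega$. Each active set $\mathcal A$ therefore defines an affine policy that is optimal whenever $\mathcal A^*(\omega)=\mathcal A$. The ensemble policy of Ng et al. (2018) evaluates several such policies and returns the cheapest feasible output. We allow its members to be arbitrary affine policies.

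**Definition 2.** The *ensemble cost* $v(K,\beta)$ is the infimum of all $v$ for which there are affine policies $z_1,\dots,z_K$ with

$$
\mathbb P\big(\exists k:\ z_k(\omega)\in Z(\omega),\ \operatorname{cost}(z_k(\omega))\le v\big)\ge\beta .
$$

For $t>0$, the *margin cost* $w(t)$ is the least $w$ for which one affine policy satisfies $z(\omega)\in Z(\omega)$ and $\operatorname{cost}(z(\omega))\le w$ for all $|\omega|\le t$.

An affine inequality holds on the ball $|\omega|\le t$ exactly when its mean slack is at least $t$ standard deviations. Hence $w(t)$ is the value of a second-order cone program. This program is feasible because of the imbalance variables, and its minimum is attained by compactness.

### 2.2 Sizing a power network

For DC OPF, $x=(p,f)$ consists of generator outputs and line flows, and $(Bx)_i$ is the generation at bus $i$ plus the net inflow. The polytope is

$$
X_u=\{(p,f):\ 0\le p\le p^{\max},\ -f^{\max}\le f\le f^{\max},\ f\in\mathcal L\}.
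$$

The subspace $\mathcal L$ is fixed. It may encode Kirchhoff's voltage law with given susceptances, or be the whole space for a transport network. Generators have marginal costs in $[0,\Lambda]$, and flows have no operating cost. This is the DC OPF of Misra et al. (2018) with two expensive units $s_i^\pm$ added at each bus, so that every realization has finite cost.

A *design* is a vector $u=(p^{\max},f^{\max})\ge0$, with investment cost $G(u)=\gamma^\top p^{\max}+\eta^\top f^{\max}$. Subscripts $u$ indicate dependence on the design.

**Definition 3.** The *nominal cost* is $C_0=\min_u\,[G(u)+V_u(0)]$. The *premium* of a design is

$$
\Pi(u)=G(u)+\mathbb E V_u(\omega)-C_0 .
$$

A design is *optimal* if it minimizes $\Pi$. The *premium for margin $t$* is

$$
\Pi_{\rm aff}(t)=\inf_u\,[G(u)+w_u(t)]-C_0 .
$$

For networks we assume that capacity is not free, and that serving the nominal demand is strictly better than paying penalties.

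**Assumption 1.** For some $\kappa\in(0,\Lambda]$, all entries of $\gamma$ are at least $\kappa$, all entries of $\eta$ are at least $2\kappa$, and $C_0$ is unchanged when $\Lambda$ is replaced by $\Lambda-\kappa$.

Optimal designs then exist, since $\Pi$ is continuous and coercive. We fix a nominal plan $(u^\circ,z^\circ)$ attaining $C_0$. By Assumption 1 it has $s^\pm=0$ and $u^\circ=(p^\circ,(|f^\circ_e|)_e)$.

## 3 The Price of Few Active Sets

### 3.1 Ensembles and safety margins

Our first theorem converts ensembles into margins and margins into ensembles. It applies to every program of the form (1).

**Theorem 1.** *Let $t>0$, $\beta\in(0,1]$ and $\alpha\in(0,1)$.*

*(a) For every integer $\ell\ge\log(2K/\beta)/\Psi(t)$,*

$$
w(t)\le v(K,\beta)+\Lambda S\,(t+2)\sqrt{\ell/N}.
$$

*(b) If $(m+1)\Psi(t)\le\alpha$, then $v(1,1-\alpha)\le w(t)$.*

*(c) Let $\varepsilon\in(0,1]$, suppose $\tau=t/\sqrt{1+\varepsilon^2}\ge1$, and put $h=3(m+1)\Psi(\tau)+\log(2/\alpha)$. If $\log K\ge 11h/\varepsilon^2$, then*

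$$
v(K,1-\alpha)\le w(t)+\Lambda S\big(\varepsilon+5\sqrt{h/N}\big).
$$

The two directions meet at the margin

$$
t_K=\sqrt{2\log\frac{N}{\log 2K}},
$$

which tends to infinity exactly when $\log 2K=o(N)$.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $C>0$. There are constants $C'$ and $t_0$, depending only on $\alpha$ and $C$, such that whenever $m\le CN$ and $t_K\ge t_0$,*

$$
\big|v(K,1-\alpha)-w(t_K)\big|\le C'\,\Lambda S\,\frac{\log t_K}{t_K}.
$$

The quantity $\Lambda S$ is the penalty for an imbalance of one standard deviation in every demand, and the error is a vanishing fraction of it. No condition number enters. The proof also shows that a nearly optimal ensemble has a simple form: its members share one linear part and differ only by randomly drawn set-points.

### 3.2 Low-complexity designs

We now turn to power networks under Assumption 1.

**Theorem 3.** *(a) For all $t>0$, we have $\kappa St\le\Pi_{\rm aff}(t)\le\Lambda St$.*

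*(b) For each $\alpha\in(0,1)$ there are constants $C'$ and $t_0$ with the following property. If a design $u$ is low-complexity with parameters $(\alpha,K)$ and $t_K\ge t_0$, then*

$$
\Pi(u)\ge\Pi_{\rm aff}(t_K)-C'\Lambda S\,\frac{\log t_K}{t_K}.
$$

*In particular, if $\Lambda/\kappa$ is bounded and $\log 2K=o(N)$, then*

$$
\Pi(u)\ge(1-o(1))\,\kappa S\sqrt{2\log\frac N{\log 2K}} .
$$

*(c) Suppose $\sigma=\nu d$ for a scalar $\nu>0$, and $t=\sqrt{2\log(n/\alpha)}\le1/\nu$. Then there is a design with $\Pi(u)\le\Lambda S(t+1)$ which, with suitable tie-breaking, is low-complexity with parameters $(\alpha,1)$.*

Theorem 2 is uniform in the design. So when $m=O(N)$ and $\Lambda/\kappa$ is bounded, the best combination of a design and an ensemble satisfies

$$
\inf_u\,[G(u)+v_u(K,1-\alpha)]-C_0=(1+o(1))\,\Pi_{\rm aff}(t_K)\qquad\text{as }t_K\to\infty .
$$

For optimal active sets, (b) and (c) identify the price of low complexity as $\Theta(S\sqrt{\log N})$. This holds in the setting of (c), with $\kappa,\Lambda,\alpha$ fixed, whenever $n\le N^{O(1)}$ and $\log K\le N^{1-\varepsilon}$. Allowing $\exp(N^{1-\varepsilon})$ modes of operation thus saves at most a constant factor over allowing one.

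### 3.3 Optimal designs

An optimal design does not pay this price.

**Theorem 4.** *(a) Let $a\ge1$. If $\Pi(u)\le a\kappa S$, then every active set satisfies*

$$
\pi(\mathcal A)\le5e^{-\rho N},\qquad \rho=\frac{\kappa^2\,\Psi(3a)}{9\Lambda^2}.
$$

*Every optimal design satisfies the hypothesis with $a=\Lambda/\kappa$.*

*(b) Instead of normality, assume that the $\omega_i$ are independent, have densities, and satisfy $\mathbb E|\omega_i|\ge\mu>0$ and $\mathbb Ee^{\theta\omega_i}\le e^{\theta^2/2}$ for all real $\theta$. Let $u$ be an optimal design and $\lambda=\nabla V_u(\omega)$. Then*

$$
\sum_{\mathcal A}\pi(\mathcal A)\log\frac1{\pi(\mathcal A)}\ \ge\ \frac{\Pi(u)^2}{2\,\mathbb E|\lambda-\mathbb E\lambda|^2}\ \ge\ \frac{\mu^2\kappa^2}{8\Lambda^2}\,N. \tag{2}
$$

*If this design is low-complexity with parameters $(\alpha,K)$, then*

$$
\sqrt{2\log(K+1)}\ge\Big(\frac{\mu\kappa}{2\Lambda}-\alpha\Big)\sqrt N-1. \tag{3}
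$$

The rates do not depend on the topology, the susceptances, the tie-breaking rule or the noise level. Under (a), any collection of mass $1-\alpha$ has at least $(1-\alpha)e^{\rho N}/5$ members. Every successful run of *DiscoverMass* must solve at least that many programs.

Part (b) covers uniform as well as normal noise. For small $\alpha$ it gives a rate that is polynomial in $\kappa/\Lambda$. Since $\lambda_i$ is $\sigma_i$ times the marginal price at bus $i$, inequality (2) bounds the entropy of the active set using only the premium and the volatility of prices.

## 4 Proofs

We use three standard facts about normal variables.

- *Concentration.* If $F$ is $L$-Lipschitz and $r\ge0$, then $\mathbb P(F(\omega)\ge\mathbb EF+r)\le e^{-r^2/(2L^2)}$ (Boucheron et al. 2013, Theorem 5.6).
- *Šidák's inequality.* Centered jointly normal variables satisfy $\mathbb P(|Y_j|\le b_j\ \forall j)\ge\prod_j\mathbb P(|Y_j|\le b_j)$ (Šidák 1967).
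- *Tails.* We have $\Psi(t)\le e^{-t^2/2}$ for $t\ge0$, and $\Psi(t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$.

### 4.1 Proof of Theorem 1

The first lemma adapts a solution for one realization to a nearby realization.

**Lemma 1.** *Let $(x,s^+,s^-)\in Z(\omega')$, and suppose $|\omega_i-\omega'_i|\le b_i$ for all $i$. Then*

$$
\Big(x,\ \ s^++\tfrac12\sigma\circ(b+\omega-\omega'),\ \ s^-+\tfrac12\sigma\circ(b-\omega+\omega')\Big)
$$

*belongs to $Z(\omega)$, and its cost is larger by $\Lambda\sigma^\top b$.*

*Proof.* The two added vectors are nonnegative. Their difference is $\sigma\circ(\omega-\omega')$ and their sum is $\sigma\circ b$. ∎

If $b$ is constant and $\omega'$ is affine in $\omega$, the lemma turns an affine policy evaluated at $\omega'$ into an affine policy in $\omega$. Taking $\omega'=(t/t')\omega$ and $b_i=t'-t$ gives

$$
0\le w(t')-w(t)\le\Lambda S\,(t'-t)\qquad(t'\ge t>0). \tag{4}
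$$

Taking $b_i=|\omega_i-\omega_i'|$ gives

$$
|V(\omega)-V(\omega')|\le\Lambda\sum_i\sigma_i|\omega_i-\omega_i'|\le\frac{\Lambda S}{\sqrt N}\,|\omega-\omega'|. \tag{5}
$$

The second lemma finds a large ball of small codimension inside any polyhedron of non-negligible mass. Its greedy choice of orthogonal directions is in the spirit of Dvoretzky and Rogers (1950).

**Lemma 2.** *Let $Q\subseteq\mathbb R^n$ be a polyhedron with $\mathbb P(\omega\in Q)\ge\beta_0>0$. Let $t>0$, and let $\ell\ge\log(2/\beta_0)/\Psi(t)$ be an integer. Then there are a point $y$ with $|y|\le2\sqrt\ell$ and an orthogonal projection $P$ with $\operatorname{rank}(I-P)\le\ell$ such that*

$$
y+P\zeta\in Q\qquad\text{for all }|\zeta|\le t .
$$

*Proof.* Write $Q=\{\omega:\langle a_j,\omega\rangle\le b_j\ \forall j\}$. We reveal $\omega$ one direction at a time. After $i$ steps we have orthonormal vectors $\theta_1,\dots,\theta_i$ and know the values $\xi_r=\langle\theta_r,\omega\rangle$ for $r\le i$. Let $y_i=\sum_{r\le i}\xi_r\theta_r$, and let $P_i$ project onto the orthogonal complement of these vectors. Then $\omega=y_i+P_i\omega$.

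Call constraint $j$ *exposed* if

$$
P_ia_j\ne0\quad\text{and}\quad b_j-\langle a_j,y_i\rangle<t\,|P_ia_j| .
$$

If no constraint is exposed, stop. Otherwise take the first exposed $j$ and set $\theta_{i+1}=P_ia_j/|P_ia_j|$. The process stops after $T\le n$ steps.

Each new direction is determined by the past and is orthogonal to the previous directions. Hence $\xi_{i+1}$ is standard normal conditionally on the past. If we continue the sequence after time $T$ with fresh normal variables, then $\xi_1,\xi_2,\dots$ are independent and standard normal.

For the chosen constraint we have $\langle a_j,\omega\rangle=\langle a_j,y_i\rangle+|P_ia_j|\,\xi_{i+1}$. So $\omega\in Q$ forces $\xi_{i+1}<t$, and

$$
\mathbb P(\omega\in Q,\ T>\ell)\le(1-\Psi(t))^\ell<\beta_0/2 .
$$

By concentration and $\Psi(t)<1/2$,

$$
\mathbb P\big(|(\xi_1,\dots,\xi_\ell)|>2\sqrt\ell\big)\le e^{-\ell/2}\le\beta_0/2 .
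$$

There is therefore an outcome with $\omega\in Q$, $T\le\ell$ and $|y_T|\le2\sqrt\ell$. Fix it, and put $y=y_T$ and $P=P_T$.

If $Pa_j\neq0$, then $b_j-\langle a_j,y\rangle\ge t|Pa_j|$ because $j$ is not exposed. If $Pa_j=0$, the same inequality holds because $\langle a_j,y\rangle=\langle a_j,\omega\rangle\le b_j$. Thus $y+P\zeta$ satisfies every constraint when $|\zeta|\le t$. ∎

**Part (a).** Take an ensemble that achieves cost $v$ with probability at least $\beta$. For some member $z$, the polyhedron

$$
Q=\{\omega:\ z(\omega)\in Z(\omega),\ \operatorname{cost}(z(\omega))\le v\}
$$

has probability at least $\beta/K$. Let $y$ and $P$ be given by Lemma 2.

For $|\omega|\le t$, the point $\omega'=y+P\omega$ lies in $Q$. Writing $e_i$ for the coordinate vectors, we have

$$
|\omega_i-\omega'_i|\le b_i:=t\,|(I-P)e_i|+|\langle y,e_i\rangle| .
$$

Since $\sum_i|(I-P)e_i|^2=\operatorname{rank}(I-P)\le\ell$, we get $|b|\le(t+2)\sqrt\ell$. Lemma 1 gives an affine policy that is feasible on the ball of radius $t$, with cost at most $v+\Lambda|\sigma|(t+2)\sqrt\ell$. As $|\sigma|=S/\sqrt N$, this proves (a).

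**Part (b).** Let $z$ attain $w(t)$. The equality constraints hold on a ball, so they hold for all $\omega$. The $m$ inequalities and the cost bound take the form $\langle a_j,\omega\rangle\le b_j$ with $b_j\ge t|a_j|$. Each fails with probability at most $\Psi(t)$, and a union bound proves (b).

**Part (c).** We cover most of the probability space by short random translates of one set, following the random covering method of Rogers (1957). The estimate (6) below is an elementary form of reverse hypercontractivity (Borell 1982).

Keep $z$ and the $a_j$ from part (b), and let

$$
Q=\{\omega:\ |\langle a_j,\omega\rangle|\le t|a_j|\ \ \forall j\}.
$$

On $Q$, the policy $z$ is feasible and costs at most $w(t)$. Let $g$ be an independent standard normal vector, and put $F(\omega)=\mathbb P_g(\omega+\varepsilon g\in Q)$. Šidák's inequality and $2\Psi(\tau)\le1/2$ give

$$
\mathbb EF\ge(1-2\Psi(\tau))^{m+1}\ge e^{-3(m+1)\Psi(\tau)}\ge2e^{-h}.
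$$

Since $F\le1$, the closed set $D=\{F\ge e^{-h}\}$ has probability at least $e^{-h}$.

Concentration applied to $-\operatorname{dist}(\cdot,D)$ shows that $\mathbb E\operatorname{dist}(\omega,D)\le\sqrt{2h}$. Call $\omega$ *good* if $\operatorname{dist}(\omega,D)\le2\sqrt{2h}$. By concentration again, $\omega$ is good with probability at least $1-e^{-h}$.

Let $\omega$ be good, with nearest point $\tilde\omega\in D$. The likelihood ratio of $\mathcal N(\tilde\omega,\varepsilon^2I)$ with respect to $\mathcal N(\omega,\varepsilon^2I)$ has second moment $\exp(|\omega-\tilde\omega|^2/\varepsilon^2)$. By the Cauchy–Schwarz inequality,

$$
F(\omega)\ge F(\tilde\omega)^2e^{-|\omega-\tilde\omega|^2/\varepsilon^2}\ge e^{-2h-8h/\varepsilon^2}\ge q:=e^{-10h/\varepsilon^2}. \tag{6}
$$

Call $g$ *short* if $\sum_i\sigma_i|g_i|\le S+5|\sigma|\sqrt h/\varepsilon$. By concentration and $h\ge\log2$, this fails with probability at most $e^{-25h/(2\varepsilon^2)}\le q/2$. Say that $g$ *covers* $\omega$ if $g$ is short and $\omega+\varepsilon g\in Q$. A good $\omega$ is covered with probability at least $q/2$.

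Draw $g_1,\dots,g_K$ independently. Since $Kq\ge e^h\ge2h$, a good $\omega$ remains uncovered with probability at most $e^{-Kq/2}\le e^{-h}$. Hence some choice of $g_1,\dots,g_K$ leaves uncovered a set of probability at most $2e^{-h}\le\alpha$.

For each $k$, apply Lemma 1 to $z(\omega')$ with $\omega'=\omega+\varepsilon g_k$ and $b_i=\varepsilon|g_{k,i}|$. This defines an affine policy. Wherever $g_k$ covers $\omega$, the policy is feasible and costs at most $w(t)+\Lambda(\varepsilon S+5|\sigma|\sqrt h)$. ∎

### 4.2 Proof of Theorem 2

Write $t=t_K$ and $L=\log2K=Ne^{-t^2/2}$. We take $t$ large, and implied constants depend only on $\alpha$ and $C$.

For the lower bound, define $t_->0$ by $t_-^2=t^2-10\log t$. Then $\Psi(t_-)\ge t^4L/(6N)$. Since $N\ge e^{t^2/2}\log2$, we have

$$
\ell:=\Big\lceil\frac{\log(4K/(1-\alpha))}{\Psi(t_-)}\Big\rceil=O(N/t^4),\qquad t-t_-=O\Big(\frac{\log t}{t}\Big). \tag{7}
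$$

Theorem 1(a) gives $v(K,1-\alpha)\ge w(t_-)-O(\Lambda S/t)$, and (4) completes the lower bound. This part does not use the bound on $m$.

For the upper bound, put

$$
\varepsilon=1/t,\qquad \tau=\sqrt{t^2+8\log t},\qquad t_+=\tau\sqrt{1+\varepsilon^2}.
$$

Then $t_+-t=O((\log t)/t)$ and $(m+1)\Psi(\tau)=O(L/t^4)$.

If $L\le t^3$, then $(m+1)\Psi(t_+)\le\alpha$ for large $t$. Theorem 1(b) gives $v(K,1-\alpha)\le w(t_+)$.

If $L>t^3$, apply Theorem 1(c) with margin $t_+$. Here $h=O(L/t^3)$, so $11h/\varepsilon^2=O(L/t)\le\log K$ for large $t$. Also $h/N=O(e^{-t^2/2})$. Hence $v(K,1-\alpha)\le w(t_+)+O(\Lambda S/t)$.

In both cases (4) finishes the proof. ∎

### 4.3 Proof of Theorem 3

We first compare an arbitrary dispatch with the nominal plan. For a design $u$ and a point $\bar z\in Z_u(0)$, define the total reserve

$$
R(u,\bar z)=\sum_g(p_g^{\max}-\bar p_g)+2\sum_e(f_e^{\max}-|\bar f_e|)+\sum_i(\bar s_i^++\bar s_i^-).
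$$

Reduce the capacities to $\bar p_g$ and $|\bar f_e|$, and reduce the penalty to $\Lambda-\kappa$. The dispatch $\bar z$ remains feasible, and the total cost falls by at least $\kappa R(u,\bar z)$. By Assumption 1, the remaining cost is at least $C_0$. Therefore

$$
G(u)+\operatorname{cost}(\bar z)\ge C_0+\kappa R(u,\bar z). \tag{8}
$$

**Part (a).** Let $z$ be an affine policy for design $u$ that is feasible on the ball of radius $t$, and put $\bar z=z(0)$. Feasibility on the ball gives

$$
p^{\max}_g-\bar p_g\ge t|\nabla p_g|,\qquad f^{\max}_e-|\bar f_e|\ge t|\nabla f_e|,\qquad \bar s_i^\pm\ge t|\nabla s_i^\pm| .
$$

Differentiate the balance equation at bus $i$, apply the triangle inequality, and sum over buses. Each line is counted twice, so

$$
S\le\sum_g|\nabla p_g|+2\sum_e|\nabla f_e|+\sum_i(|\nabla s_i^+|+|\nabla s_i^-|)\le R(u,\bar z)/t .
$$

With (8), this gives $\Pi_{\rm aff}(t)\ge\kappa St$. For the upper bound, use the design $u^\circ$ and apply Lemma 1 to $z^\circ$ with $\omega'=0$ and $b_i=t$.

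**Part (b).** Suppose that $K$ active sets have total mass at least $\beta$. Let $t>0$, and let $\ell\ge\log(4K/\beta)/\Psi(t)$ be an integer. By (5) and concentration,

$$
\mathbb P\big(V_u>\mathbb EV_u+\Lambda S\sqrt{\ell/N}\big)\le e^{-\ell/2}\le\beta/2 .
$$

The affine policies of these active sets therefore show that $v_u(K,\beta/2)\le\mathbb EV_u+\Lambda S\sqrt{\ell/N}$. Apply Theorem 1(a) and add $G(u)-C_0$ to obtain

$$
\Pi_{\rm aff}(t)\le\Pi(u)+\Lambda S\,(t+3)\sqrt{\ell/N}. \tag{9}
$$

Now take $\beta=1-\alpha$, with $t_-$ and $\ell$ as in (7). By (4), the function $\Pi_{\rm aff}$ is $\Lambda S$-Lipschitz, and the claim follows.

**Part (c).** Take $u=(1-\nu t)u^\circ$, and consider the dispatch

$$
x=(1-\nu t)x^\circ,\qquad s_i^+=\sigma_i(t+\omega_i),\qquad s^-=0 .
$$

The event that all $\omega_i>-t$ has probability at least $1-n\Psi(t)\ge1-\alpha$. On this event the dispatch is feasible and its active set is constant. It is a vertex, because $p$, $f$ and $s^-$ are all at bounds and the balance equations determine $s^+$.

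It is also optimal. Summing the balance equations cancels the flows, so every feasible dispatch costs at least

$$
\Lambda\sum_i(d_i+\sigma_i\omega_i)-\sum_g(\Lambda-c_g)\,p_g .
$$

This expression is smallest at $p=p^{\max}$, and our dispatch attains that value. We break ties in its favor.

Finally, for every $\omega$ we may use the same $x$ and pay for the imbalances. Hence

$$
\Pi(u)\le-\nu tC_0+\Lambda\sum_i\sigma_i\,\mathbb E|t+\omega_i|\le\Lambda S(t+1).\qquad∎
$$

### 4.4 Proof of Theorem 4

**Part (a).** Let $\beta=\pi(\mathcal A)>0$. Apply (9) with $K=1$, $t=3a$ and $\ell=\lceil\log(4/\beta)/\Psi(3a)\rceil$. By Theorem 3(a) and $t+3\le6a$,

$$
3a\kappa\le a\kappa+6a\Lambda\sqrt{\ell/N}.
$$

Thus $\ell\ge\kappa^2N/(9\Lambda^2)$, which gives $\log(4/\beta)\ge\rho N-\Psi(3a)$. Since $4e^{\Psi(3)}<5$, the bound follows. An optimal design has $\Pi(u)\le\Pi(u^\circ)\le\Lambda S$ by (5).

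**Part (b).** The assumptions imply $\mathbb E\omega_i=0$ and $\mathbb E\omega_i^2\le1$. We first prove

$$
\tfrac12\mu\kappa S\le\Pi(u)\le\mathbb E\langle\lambda,\omega\rangle. \tag{10}
$$

For the left inequality, let $\bar z\in Z_u(0)$ be the mean of the optimal dispatch. If a variable $Y$ satisfies $Y\le\mathbb EY+r$ always, or $Y\ge\mathbb EY-r$ always, then $\mathbb E|Y-\mathbb EY|\le2r$. This applies to $p_g$, $f_e$ and $s_i^\pm$, with $r$ equal to $p_g^{\max}-\bar p_g$, $f_e^{\max}-|\bar f_e|$ and $\bar s_i^\pm$ respectively.

Center the balance equations, take absolute values and expectations, and sum over buses. This gives $\mu S\le2R(u,\bar z)$. Since $\operatorname{cost}(\bar z)=\mathbb EV_u$, the left inequality follows from (8).

The right inequality is a form of the principle that scarcity rents pay for optimally sized capacity (Boiteux 1960). The function $J(u,\omega)=G(u)+V_u(\omega)$ is jointly convex, polyhedral and finite for $u\ge0$, and hence continuous there. For $\theta\in(0,1)$, put $u_\theta=(1-\theta)u+\theta u^\circ$ and $\lambda_\theta=\nabla V_{u_\theta}(\omega)$, which exists almost surely. Using convexity twice,

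$$
J(u_\theta,\omega)-\theta\langle\lambda_\theta,\omega\rangle\le J\big(u_\theta,(1-\theta)\omega\big)\le(1-\theta)J(u,\omega)+\theta C_0 .
$$

Optimality of $u$ gives $\mathbb EJ(u_\theta,\omega)\ge\mathbb EJ(u,\omega)$. Taking expectations and dividing by $\theta$ yields $\Pi(u)\le\mathbb E\langle\lambda_\theta,\omega\rangle$.

Let $\theta\to0$ along a sequence. The vectors $\lambda_\theta$ are bounded by (5), and every limit point is a subgradient of $V_u$ at $\omega$. Hence $\lambda_\theta\to\lambda$ almost surely, and dominated convergence proves (10).

Next, $V_u$ agrees with an affine function on each set $\{\mathcal A^*(\omega)=\mathcal A\}$. Its gradient therefore equals a constant $\lambda_{\mathcal A}$ almost everywhere on that set. We bound the correlation in (10) by the selection-bias argument of Russo and Zou (2016). For any vector $b$ and any $\theta>0$, Jensen's inequality gives

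$$
\exp\big(\theta\,\mathbb E[\langle b,\omega\rangle\mid\mathcal A^*=\mathcal A]\big)\le e^{\theta^2|b|^2/2}/\pi(\mathcal A).
$$

Optimizing over $\theta$,

$$
\mathbb E[\langle b,\omega\rangle\mid\mathcal A^*=\mathcal A]\le|b|\sqrt{2\log(1/\pi(\mathcal A))}. \tag{11}
$$

Take $b=\lambda_{\mathcal A}-\mathbb E\lambda$ and average over $\mathcal A$. By $\mathbb E\omega=0$ and the Cauchy–Schwarz inequality,

$$
\mathbb E\langle\lambda,\omega\rangle\le\Big(2\,\mathbb E|\lambda-\mathbb E\lambda|^2\sum_{\mathcal A}\pi(\mathcal A)\log\frac1{\pi(\mathcal A)}\Big)^{1/2}.
$$

Together with (10) and $|\lambda|\le\Lambda S/\sqrt N$, this proves (2).

For (3), let $\mathcal O$ be a collection of at most $K$ active sets with mass at least $1-\alpha$. We have $\sum_{\mathcal A\in\mathcal O}\pi(\mathcal A)\log(1/\pi(\mathcal A))\le\log(K+1)$. So (11) with $b=\lambda_{\mathcal A}$ and the Cauchy–Schwarz inequality give

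$$
\mathbb E\big[\langle\lambda,\omega\rangle\mathbf 1_{\mathcal A^*\in\mathcal O}\big]\le\frac{\Lambda S}{\sqrt N}\sqrt{2\log(K+1)} .
$$

By (5), $\langle\lambda,\omega\rangle\le\Lambda Y$ with $Y=\sum_i\sigma_i|\omega_i|$. This variable has mean at most $S$ and standard deviation at most $S/\sqrt N$. Therefore

$$
\mathbb E\big[\langle\lambda,\omega\rangle\mathbf 1_{\mathcal A^*\notin\mathcal O}\big]\le\Lambda\big(\alpha S+S/\sqrt N\big).
$$

Adding the last two bounds and using (10) proves (3). ∎

## 5 Numerical Illustration

We evaluate a system that can be solved in closed form. It has $n$ identical isolated buses, each with demand $d_0+\sigma_0\omega_i$ and one generator with zero marginal cost and capacity cost $\kappa$. Put $q=\kappa/\Lambda\le1/2$, so that Assumption 1 holds. We take $d_0/\sigma_0$ large enough that negative demands can be neglected.

With capacity $d_0+t\sigma_0$, each generator reaches its limit independently with probability $\Psi(t)$. Writing $\varphi$ for the normal density, the premium is

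$$
\Pi=\kappa S\,\Big(t+\frac{\varphi(t)-t\Psi(t)}{q}\Big).
$$

It is minimized at the newsvendor quantile $\Psi(t)=q$. Table 1 uses the binomial distribution to find the least number $K$ of active sets with total mass $0.95$.

| $\Psi(t)$ | Margin $t$ | $\Pi/(\kappa S)$ | $K$ |
|---|---|---|---|
| $10^{-2}$ (optimal) | 2.33 | 2.67 | $\approx7\times10^{32}$ |
| $10^{-3}$ | 3.09 | 3.12 | $\approx8\times10^{7}$ |
| $3\times10^{-4}$ | 3.43 | 3.44 | $\approx9\times10^{2}$ |
| $5\times10^{-5}$ | 3.89 | 3.89 | 1 |

*Table 1: Premium and number of relevant active sets for $n=1000$ and $q=0.01$.*

**Sensitivity to the margin.** At the noise level $\sigma_0=0.03\,d_0$ used by Misra et al. (2018), the capacities in the first and last rows differ by less than 5% of demand. Modest spare capacity can thus account for a very small number of active sets. Our results are consistent with their experiments, in which the limits were not optimized for the sampled distribution.

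**Sharpness of the constants.** Choosing $\Psi(t)=\alpha/n$ gives one active set of mass at least $1-\alpha$, at premium $(1+o(1))\kappa S\sqrt{2\log n}$. So the leading constant in Theorem 3(b) cannot be increased. At the optimal design, the middle expression in (2) equals $n\varphi(t)^2/(2q(1-q))$. As $q\to0$, both this expression and the entropy are asymptotic to $nq\log(1/q)$. The first inequality in (2) is therefore asymptotically an equality.

## 6 Conclusion

In the model studied here, optimal sizing makes every active set exponentially unlikely. Reducing the number of relevant active sets to $K$ requires paying for a margin of about $\sqrt{2\log(N/\log 2K)}$ standard deviations. For ensembles of affine policies this trade-off is asymptotically exact on every instance with $O(N)$ inequalities, and it can be computed by conic optimization.

Two questions remain open. The first is the exact price when every member of the ensemble must be an optimal active set. The second is the effect of strongly correlated demands, or of designs that must serve many different forecasts.

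## References

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* 134.

Bienstock D, Chertkov M, Harnett S (2014) Chance-constrained optimal power flow: risk-aware network control under uncertainty. *SIAM Review* 56.

Boiteux M (1960) Peak-load pricing. *J. Business* 33.

Borell C (1982) Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities*. Oxford University Press.

Dobson I, Carreras BA, Lynch VE, Newman DE (2007) Complex systems analysis of series of blackouts: cascading failure, critical points, and self-organization. *Chaos* 17.

Dvoretzky A, Rogers CA (1950) Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA* 36.

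El Housni O, Goyal V (2018) Piecewise static policies for two-stage adjustable robust linear optimization. *Math. Programming* 169.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Misra S, Roald L, Ng Y (2018) Learning for constrained optimization: identifying optimal active constraint sets. arXiv:1802.09639.

Murty KG (1980) Computational complexity of parametric linear programming. *Math. Programming* 19.

Ng Y, Misra S, Roald LA, Backhaus S (2018) Statistical learning for DC optimal power flow. arXiv:1801.07809.

Qi J, Yang C (2026) Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

Rogers CA (1957) A note on coverings. *Mathematika* 4.

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

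Subramanyam A, Gounaris CE, Wiesemann W (2020) K-adaptability in two-stage mixed-integer robust optimization. *Math. Programming Computation* 12.
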